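# A Finite Test Certifying that Positive Preference Rules Select a Unique Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

The designer of preference rules over conflicting facts would like to know, before seeing any data, that the rules will always select one optimal repair. Known sufficient conditions require the induced preferences to be acyclic, which is undecidable once rules apply linear arithmetic to metadata. We show that acyclicity need not be established. We consider rules that are positive in the data and apply arbitrary built-in conditions to the attributes of the two compared facts. For every first-order theory and every such ruleset, there is a bound $L$, independent of the built-in conditions, with the following property. If all instances of size at most $L$ have acyclic preferences and a unique Pareto-optimal repair, then every instance has a unique Pareto-optimal repair. The bound is computable for denial constraints and DL-Lite, and for $\mathcal{ALCI}$ when rules mention only the two compared facts. For binary denial constraints and decidable built-in conditions, acyclicity and uniqueness together are therefore decidable, although acyclicity alone is not. Such certification becomes impossible if conditions may read the attributes of a third fact or of constants.

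## 1 Introduction

An inconsistent knowledge base usually has many repairs. Staworko, Chomicki, and Marcinkowski (2012) proposed to select among them using an acyclic priority relation between conflicting facts. Ideally, a single optimal repair remains. The preferences then determine how to clean the data, and the different inconsistency-tolerant semantics agree. Kimelfeld, Livshits, and Peterfreund (2017) studied how to recognize this situation, called *categoricity*, in a given database.

Bienvenu, Bourgaux, Inoue, and Jean (2025) introduced *preference rules*, which generate priorities from the data and from metadata such as dates and sources. Rules are written once and applied to datasets not yet seen, so they call for static guarantees. That paper shows that acyclicity on all datasets is decidable for positive rules and binary denial constraints. It leaves open how to handle other theories, how to exploit the meaning of metadata (for instance, that dates are ordered), and how to recognize rules that guarantee a unique optimal repair.

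Uniqueness appears to be the harder property, since the known sufficient conditions for it include acyclicity (Staworko et al. 2012; Fagin et al. 2016). Moreover, with arithmetic on metadata, a ruleset can hide its first cycle behind an arbitrarily long computation. We prove that such long cycles cannot affect the outcome if the rules behave well on small instances.

After the preliminaries in Section 2, Section 3 extends positive rules with arbitrary conditions on the attributes of the two compared facts. It then states our main result: acyclicity and uniqueness up to a certain instance size imply uniqueness for all instances. This holds for every first-order theory, even with conflicts of unbounded size. For decidable conditions, we obtain an algorithm for denial constraints and DL-Lite, and for $\mathcal{ALCI}$ with rules that mention no other facts. Section 4 relates the test to tractable query answering, and Section 5 proves undecidability results that delimit it. Related work and open questions follow in Sections 6 and 7. The appendix contains all proofs.

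## 2 Preliminaries

We fix a finite signature, of maximal arity $r$, and an infinite set of constants, which denote distinct elements.

**Knowledge bases.** A *dataset* is a finite set of facts. A *theory* $\mathcal T$ is a finite satisfiable set of first-order sentences. A dataset $\mathcal D$ is *consistent* if $\mathcal D\cup\mathcal T$ has a model. Our algorithms concern three kinds of theories.

- *Denial constraints* forbid a conjunction of relational atoms and inequalities. They are *binary* if they have at most two relational atoms, as functional dependencies (FDs) do.
- For a *DL-Lite* ontology, one can compute denial constraints with the same consistent datasets (Calvanese et al. 2007). These are binary for DL-Lite$_{\mathsf{core}}$.
- For an $\mathcal{ALCI}$ ontology, and hence for an $\mathcal{EL}_\bot$ ontology, one can compute a finite structure $\mathfrak B$, its *template*, such that a dataset is consistent iff it has a homomorphism to $\mathfrak B$ (Lutz and Wolter 2012; Bienvenu et al. 2014).

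**Conflicts and repairs.** A *conflict* is an inclusion-minimal inconsistent dataset. Being a conflict does not depend on any surrounding dataset. A *repair* of $\mathcal D$ is a maximal consistent subset.

**Optimal repairs.** Let $\succ$ be an irreflexive relation on $\mathcal D$ that only relates facts lying in a common conflict within $\mathcal D$. A repair $\mathcal R$ is *Pareto-optimal* if there is no consistent $\mathcal B\subseteq\mathcal D$ with a fact $\beta\in\mathcal B\setminus\mathcal R$ such that $\beta\succ\alpha$ for all $\alpha\in\mathcal R\setminus\mathcal B$. We use this definition whether or not $\succ$ is acyclic, and *optimal* always means Pareto-optimal. A Boolean conjunctive query (CQ) holds under *P-AR semantics* if every optimal repair entails it together with $\mathcal T$.

**Losers.** A *loser* of a conflict $C$ is a fact $\beta\in C$ such that $\beta\succ\gamma$ for no $\gamma\in C$. We write $\alpha\rightsquigarrow\beta$ if $\alpha\ne\beta$ and $\beta$ is a loser of a conflict in $\mathcal D$ containing $\alpha$. The following lemma adapts known facts (Bienvenu and Bourgaux 2020; Fagin et al. 2016) to possibly cyclic relations.

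**Lemma 1.**

1. *A set $\mathcal R\subseteq\mathcal D$ is an optimal repair iff it is consistent and every $\beta\in\mathcal D\setminus\mathcal R$ is a loser of a conflict contained in $\mathcal R\cup\{\beta\}$.*
2. *If every conflict in $\mathcal D$ has exactly one loser, and $\rightsquigarrow$ or $\succ$ is acyclic, then there is exactly one optimal repair.*

In particular, if $\mathcal D$ is itself a conflict, its optimal repairs are obtained by deleting one loser.

## 3 Certifying Uniqueness via Small Instances

### 3.1 Preference Rules with Attributes

An *attribute logic* consists of a class of structures and a set of formulas $\varphi(v,v')$, called *conditions*. It is *decidable* if one can decide whether a Boolean combination of conditions, over any number of variables, is satisfiable in a structure of the class. Elements of these structures may be records, such as a date, a source and a confidence value. Linear integer arithmetic and polynomial real arithmetic on such records give decidable attribute logics.

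**Definition 1.** An *instance* consists of:

- a dataset $\mathcal D$;
- a finite set $\mathcal F$ of metadata facts, which use separate predicates and may mention identifiers of facts in $\mathcal D$;
- a map $\mathsf{att}$ from $\mathcal D$ to a structure $\mathfrak A$ of the attribute logic;
- a strict linear order $<$ on $\mathcal D$, such as the order of insertion.

Its *size* is $|\mathcal D|+|\mathcal F|$. We identify facts with their identifiers. Distinct facts may have the same attribute value.

**Definition 2.** A *preference rule* has the form
$$\psi(x_1,x_2)\wedge\chi(x_1,x_2)\rightarrow\mathsf{pref}(x_1,x_2).$$
The *relational part* $\psi$ is an existentially quantified conjunction of data atoms, metadata atoms, atoms $x=\mathbf{id}(P(\vec t))$ and inequalities, without identifier constants. It is evaluated over $\mathcal D\cup\mathcal F$. The *attribute part* $\chi$ is a Boolean combination of the atom $x_1<x_2$ and of conditions on $\mathsf{att}(x_1)$ and $\mathsf{att}(x_2)$.

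A rule is *pairwise* if $\psi$ consists of atoms $x_1=\mathbf{id}(P(\vec t))$ and $x_2=\mathbf{id}(P'(\vec t'))$ and inequalities over their terms. A finite ruleset $\Sigma$ induces $\alpha\succ\beta$ in an instance if $\alpha\neq\beta$, the two facts lie in a common conflict within $\mathcal D$, and some rule body holds for $(\alpha,\beta)$.

Relational parts are the rule bodies of the language $\mathcal{PL}_{\mathsf{pos}}$ of Bienvenu et al. (2025). The four rules in their experiments can be written as pairwise rules by treating dates and source reliabilities as attributes. Negation over the data, which their larger language allows, is not covered here.

**Definition 3.** An instance is *well-behaved* if $\succ$ is acyclic and there is exactly one optimal repair. A ruleset is *$\mathcal T$-acyclic* if $\succ$ is acyclic in every instance. It is *$\mathcal T$-categorical* if every instance has exactly one optimal repair.

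**Example 1.** Suppose that administrators do not teach: $\mathsf{Adm}\sqsubseteq\neg\exists\mathsf{Teach}$. Attributes are pairs (date, reliability). We prefer a unary fact to a conflicting $\mathsf{Teach}$-fact if it is both newer and more reliable, and prefer the $\mathsf{Teach}$-fact otherwise. The conflicts form stars, so all instances are well-behaved.

Now add $\mathsf{Cancelled}\sqsubseteq\neg\exists\mathsf{Teach}^-$. The same rules produce the cycle
$$\begin{aligned}&\mathsf{Adm}(a)\succ\mathsf{Teach}(a,c)\succ\mathsf{Cancelled}(c)\succ\mathsf{Teach}(b,c)\succ{}\\&\mathsf{Adm}(b)\succ\mathsf{Teach}(b,d)\succ\mathsf{Cancelled}(d)\succ\mathsf{Teach}(a,d)\succ\mathsf{Adm}(a)\end{aligned}$$
when the attributes along it repeat $(3,1),(2,0),(1,3),(0,2)$. This instance has two optimal repairs, although all instances with at most seven facts are well-behaved.

### 3.2 The Finite Test

Example 1 suggests that more intricate conditions could postpone the first failure indefinitely. Our main result excludes this.

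**Theorem 1.** *For every theory $\mathcal T$ and ruleset $\Sigma$ as in Definition 2, there is a number $L$, depending only on the signature, $\mathcal T$ and the relational parts of $\Sigma$, with the following property. If all instances of size at most $L$ are well-behaved, then in every instance each conflict has exactly one loser and $\rightsquigarrow$ is acyclic. In particular, $\Sigma$ is $\mathcal T$-categorical.*

We say that $\Sigma$ *passes the test* if the hypothesis holds. The test accepts every ruleset that is $\mathcal T$-acyclic and $\mathcal T$-categorical, and it accepts only $\mathcal T$-categorical rulesets. With non-binary conflicts, an accepted ruleset may still induce long cycles. These are harmless, since $\rightsquigarrow$ is an acyclic priority relation with the same losers and hence the same optimal repair.

The proof considers a shortest cycle of conflicts in which each loser helps to defeat the next. If this cycle is long, Ramsey's theorem provides many stretches of it that look alike. Joining the beginning of one stretch to the end of another would shorten the cycle, so every such attempt fails. It can only fail because some loser is preferred to a fact from the earlier stretch. These backward preferences can be assembled into a short cycle, which the test would have found. A second argument shows that even arbitrarily large conflicts have losers.

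### 3.3 Running the Test

**Theorem 2.** *Suppose that*

1. *$\mathcal T$ is a set of denial constraints or a DL-Lite ontology, or*
2. *$\mathcal T$ is an $\mathcal{ALCI}$ ontology and $\Sigma$ is pairwise.*

*Then $L$ can be computed. If the attribute logic is decidable, it is also decidable whether $\Sigma$ passes the test.*

In these cases, the test decides categoricity of $\mathcal T$-acyclic rulesets, and its positive answers remain valid when acyclicity is unknown. For binary conflicts it gives an exact characterization.

**Corollary 1.** *Let $\mathcal T$ consist of binary denial constraints. Then $\Sigma$ passes the test iff it is $\mathcal T$-acyclic and $\mathcal T$-categorical. A pairwise ruleset passes iff it is $\mathcal T$-categorical. Both properties are thus decidable for every decidable attribute logic.*

Our general bound is very large, but a small one suffices in a common case. Call a pairwise rule *typed* if it has no constants, and it shares variables or imposes inequalities only within a column.

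**Proposition 1.** *Let $\mathcal T$ consist of FDs on one relation and let $\Sigma$ be typed. Then $\Sigma$ is $\mathcal T$-categorical iff all instances with at most four facts are well-behaved. In that case, $\succ$ is always the restriction to conflicts of a linear order determined by $\mathsf{att}$ and $<$ alone.*

Such a ruleset therefore cannot resolve violations of one key by date and violations of another by reliability.

## 4 Querying under Certified Rules

We use data complexity and assume that conditions can be evaluated in polynomial time on the attributes of an instance. The following result does not require listing the conflicts, which may be exponentially many.

**Theorem 3.** *Suppose that consistency and CQ entailment for $\mathcal T$ are in PTime. If $\Sigma$ passes the test, then the optimal repair can be computed in polynomial time, and every Boolean CQ is in PTime under P-AR semantics.*

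There is a converse. Call $\mathcal T$ *connected* if it has no constants and the union of two consistent datasets without common constants is always consistent. DL-Lite$_{\mathsf{core}}$ and $\mathcal{ALCI}$ ontologies are connected.

**Theorem 4.** *Let $\mathcal T$ be connected, and let $\Sigma$ be pairwise, constant-free and $\mathcal T$-acyclic. If $\Sigma$ fails the test, then some Boolean CQ, using one additional predicate, is coNP-hard under P-AR semantics.*

For DL-Lite$_{\mathsf{core}}$ and $\mathcal{EL}_\bot$ ontologies with such rulesets, the test thus separates the specifications for which all CQs are tractable from those with a coNP-hard CQ.

## 5 Limits of Static Analysis

Bienvenu et al. (2025) also allow rules to be partitioned into levels, and give four strategies $\succ^u,\succ^d,\succ^{ru},\succ^g$ for deleting preferences that cause cycles. The last item below concerns these strategies.

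**Theorem 5.** *Let the attribute logic be quantifier-free linear arithmetic on $\mathbb N^4$.*

1. *$\mathcal T$-acyclicity is undecidable for pairwise rules and a single key.*
2. *Being both $\mathcal T$-acyclic and $\mathcal T$-categorical is undecidable for pairwise rules and one denial constraint with three relational atoms.*
3. *Suppose that conditions may read (a) the attribute of a third fact, or (b) attributes attached to constants. Then no algorithm accepts all rulesets that are $\mathcal T$-acyclic and $\mathcal T$-categorical and rejects all that are not $\mathcal T$-categorical. In each case, one fixed denial constraint suffices.*
4. *For each of the four strategies, it is undecidable whether every instance has a unique optimal repair after cycle resolution, even for fixed binary denial constraints and two levels.*

Item 1 contrasts with Corollary 1: adding the requirement of uniqueness makes the problem decidable. Item 2 shows that the first equivalence in that corollary needs binary conflicts. Item 3 shows that it matters where attributes are attached and which ones a rule can read.

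## 6 Related Work

The closest result is the acyclicity test of Bienvenu et al. (2025, Theorem 4) for positive rules and binary constraints. Its proof shortens a cycle between two isomorphic facts, and we reuse this idea in Lemma 3. The idea alone cannot handle infinitely many attribute values, by Theorem 5(1). Subsequent work by Bienvenu, Bourgaux, Jean, and Mazzotta (2026) concerns query answering over a given prioritized dataset.

Staworko et al. (2012) showed that total acyclic priorities give a unique optimal repair. Fagin et al. (2016) weakened totality to the existence of a minimum in each conflict, which is the model for Lemma 1(2). For cleaning specifications over document spanners, they showed that unambiguity and acyclicity are undecidable. Kimelfeld et al. (2017) studied categoricity of a single database. For Pareto-optimal repairs under FDs, they proved it coNP-complete unless the FDs amount to one per relation.

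The simplest precedent for Theorem 1 is that a tournament without directed triangles is acyclic. Similarly, local consistency of a choice function implies that it comes from an order when all small menus are available (Arrow 1959). In our setting the theory dictates which sets are compared, preferences within a conflict may be partial, and overlapping conflicts must agree on the attributes of shared facts.

Two auxiliary arguments are borrowed. The pairing of homomorphisms in Theorem 2 follows the product colourings of Greenwell and Lovász (1974). Theorem 4 uses the reduction of Schaerf (1993) in the manner of Lutz and Wolter (2012).

## 7 Conclusion and Future Work

For positive rules with conditions on the attributes of the two compared facts, acyclicity and uniqueness on small instances guarantee uniqueness everywhere. The size bound does not depend on the conditions. In the cases of Theorem 2, certification therefore reduces to finitely many satisfiability checks in the attribute logic.

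Our bound comes from iterated Ramsey arguments, and we have not determined the complexity of certification. We also leave open whether categoricity alone is decidable for possibly cyclic rulesets with non-binary conflicts, and whether some negation over the data can be allowed.

## A Appendix: Omitted Proofs

### A.1 Proof of Lemma 1

(1) Suppose that $\beta\notin\mathcal R$ is a loser of a conflict $C\subseteq\mathcal R\cup\{\beta\}$. Every consistent set containing $\beta$ omits a fact of $C\setminus\{\beta\}$, and $\beta$ is not preferred to that fact. So $\beta$ can neither be added to $\mathcal R$ nor witness an improvement. Conversely, if $\mathcal R$ is consistent and $\beta\notin\mathcal R$ is a loser of no such conflict, then $\{\beta\}\cup\{\gamma\in\mathcal R\mid\beta\not\succ\gamma\}$ is consistent and improves $\mathcal R$.

(2) If $\succ$ is acyclic, every fact of a conflict has a $\succ$-path to its only loser, so $\rightsquigarrow$ is acyclic too. Since every conflict has a loser, (1) shows that $\mathcal R$ is optimal iff it omits exactly the facts $\beta$ that lose a conflict $C$ with $C\setminus\{\beta\}\subseteq\mathcal R$. By induction along $\rightsquigarrow$, exactly one set has this property. ∎

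### A.2 Proof of Theorem 1

**Notation.** Let $K_0$ be the set of constants in $\mathcal T$ and $\Sigma$. A *renaming* is a permutation of the constants that fixes $K_0$ pointwise. Renamings preserve conflicts and relational parts. We write $K(\alpha)$, or $K(\alpha,\beta)$, for $K_0$ together with the constants of the indicated facts. A fact is *over* a set $E$ if all its constants are in $E$. Two facts have the same *type over $E$* if a permutation fixing $E$ pointwise maps one to the other.

Fix a structure $\mathfrak A$ of the attribute logic. None of our bounds will depend on it. A *label* consists of an element of $\mathfrak A$ and a rational *rank*. A *labelled dataset* assigns one label to each of its facts. Equal ranks are allowed. To *break ties* is to perturb ranks so that they become distinct, while retaining all strict comparisons. This yields an instance with $\mathcal F=\emptyset$, ordered by rank. Conversely, every instance over $\mathfrak A$ gives a labelled dataset without ties.

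For distinct labelled facts, write $\alpha\rhd\beta$ if both of the following hold.

- Some conflict, not necessarily within the dataset at hand, contains $\alpha$ and $\beta$.
- However a possible tie between them is broken, there is a rule whose attribute part holds for their labels and whose relational part holds for $(\alpha,\beta)$ in some instance.

The relation $\rhd$ depends only on the two labels and on the pair of facts up to renaming. It is preserved by breaking ties, as is its negation between facts of different ranks. In every instance, $\alpha\succ\beta$ implies $\alpha\rhd\beta$. A *sink* of a labelled conflict is a fact with no $\rhd$-edge to another fact of that conflict. Thus every sink is a loser.

**Representatives.** Let $C$ be a conflict and let $\alpha,\beta\in C$, possibly equal. The *kind* of $\gamma\in C$ records its type over $K(\alpha,\beta)$, and which relational parts hold for $(\alpha,\gamma)$ and for $(\beta,\gamma)$ in the dataset $C$ without metadata. A *representative* of $(C,\alpha,\beta)$ is a conflict $C'\ni\alpha,\beta$ in which each fact has the same kind as some fact of $C$, called its *original*.

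Up to renaming, there are finitely many pairs $(\alpha,\beta)$ and finitely many sets of kinds. Choosing one conflict for each combination that occurs gives a number $k\geq1$ such that every triple has a representative with at most $k$ facts. We only use representatives of this size, and we choose their constants outside $K(\alpha,\beta)$ fresh.

If $C$ is labelled without ties, we give each fact of $C'$ the label of its original and break ties. A fact over $K(\alpha,\beta)$ is its own original and the original of no other fact, so it keeps its label. If $\alpha$ or $\beta$ is a sink of $C$, then it is a sink of $C'$. The same holds for losers, when $C$ and $C'$ are viewed as instances without metadata.

**Consequences of the test.** Let $s$ bound the number of data and metadata facts needed to match a relational part, including facts whose identifiers the match uses. Let $\ell\ge k$ be large enough for Lemmas 2 and 4 below. Their proofs give a value computable from $k$, $|K_0|$ and the signature. Set $L=\ell(k+s)$, and assume that all instances of size at most $L$ are well-behaved.

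**(H1)** *No labelled dataset has a $\rhd$-cycle of length at most $\ell$.*

Otherwise, keep only the facts of the cycle and break ties. For each edge, add a conflict of size at most $k$ containing its endpoints, and a match of the appropriate relational part. Label the new facts arbitrarily, without ties. Relational parts are monotone, and attribute parts read only the two endpoints. We obtain a $\succ$-cycle in an instance of size at most $L$.

**(H2)** *A conflict of size at most $k$, labelled without ties, has exactly one sink. Each of its facts reaches the sink by a $\rhd$-path within the conflict.*

Indeed, $\rhd$ is acyclic on the conflict by (H1), and two sinks would give two optimal repairs of a small instance.

A *ring* is a cyclic sequence of conflicts of size at most $k$, within a dataset labelled without ties, such that the sink of each conflict belongs to the next conflict and is not its sink.

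**Lemma 2.** *There is no ring.*

*Proof.* Take a shortest ring. By (H2), its sinks lie on a closed $\rhd$-walk. By (H1), it therefore has more than $\ell/k$ conflicts.

*Step 1: making constants short-lived.* For each constant $c\notin K_0$ and each maximal cyclic interval of conflicts containing $c$, replace $c$ throughout that interval by a new constant. Each conflict is renamed injectively, and each sink gets the same name in its own conflict and in the next. Give every new fact the label of the fact it came from, and break ties. No tie involves two facts of one conflict of the ring. We obtain a ring of the same length in which every constant outside $K_0$ occupies an interval.

Let $f$, with $f(m)\geq m$, be the function chosen in Step 2. Put $b=kr$, $m_0=1$ and $m_{j+1}=f(m_j)$, and require $\ell\ge2km_{b+1}$. Start with an interval of $m_{b+1}$ conflicts. Whenever the current interval has length $m_{j+1}$ and some constant outside $K_0$ occurs in $m_j$ consecutive conflicts of it, but not in all its conflicts, pass to those $m_j$ conflicts. Each pass adds a constant common to the whole interval, so there are at most $b$ passes.

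We end with an interval $J$ of length $f(m)$, where $m=m_j$ for some $j$. Call a constant *fixed* if it is in $K_0$ or occurs throughout $J$. Call it *transient* if it is not fixed and occurs in $J$ outside the first and last $m$ conflicts. Each transient constant occupies an interval of fewer than $m$ conflicts of the entire ring. By (H1), $\rhd$ is acyclic on the facts of $J$.

*Step 2: finding blocks that look alike.* Consider blocks of $5m$ consecutive conflicts in $J$, separated from one another and from the ends of $J$ by at least $2m$ conflicts. Different blocks share no transient constant. Put $N=5km$. By the pigeonhole principle and Ramsey's theorem for pairs, we can choose $f(m)$ so that there are blocks $0,1,\dots,N$, in this order, with the following properties.

- They are copies of one sequence of conflicts $C_1,\dots,C_{5m}$, with sinks $\alpha_1,\dots,\alpha_{5m}$, under renamings that fix the fixed constants. We call the facts of this sequence *positions*, and write $p^c$ for the copy of position $p$ in block $c$.
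- For distinct positions $p,q$, label $p$ as $p^c$ and $q$ as $q^d$. Whether $p\rhd q$ holds is the same for all $c=d$, and it is the same for all $c>d$. We write $p\to q$ if it holds for $c=d$, and $p\Rightarrow q$ if it holds for $c>d$.

The numbers of possible sequences and relations are bounded in terms of $m$, $k$, $|K_0|$ and the signature, so $f$ depends on nothing else.

There are at most $N$ positions, and $\to$ is acyclic. Distinct positions have distinct copies, even across blocks. Put $U_i=C_1\cup\dots\cup C_i$. By (H2), every position in $U_i$ has a $\to$-path to $\alpha_i$, and $\alpha_i$ has a nonempty $\to$-path to $\alpha_h$ for each $h>i$. In particular, $\alpha_h\notin U_i$ for $h>i$.

*Step 3: obtaining backward edges.* We claim that for every $i$ with $m\le i<3m$, there are $h>i$ and $p\in U_i$ with $\alpha_h\Rightarrow p$.

Suppose that this fails for $i$. Let $\theta$ name a transient constant of the sequence as in block 1 if it occurs in $U_i$, and as in block 2 otherwise. Label $\theta(p)$ as $p^1$ if $p\in U_i$, and as $p^2$ otherwise. Replace the stretch of the ring from block 1 through block 2 by $\theta(C_1),\dots,\theta(C_{5m})$.

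We first check that labels agree whenever $\theta(p)$ also occurs in a retained conflict. There are three cases.

- All constants of $p$ are fixed. Then $\theta(p)=p^1=p^2$.
- The fact $\theta(p)$ contains a transient constant that also occurs just before block 1. Then $p\in U_m\subseteq U_i$, so $\theta(p)=p^1$, with the same label.
- The fact $\theta(p)$ contains a transient constant that also occurs just after block 2. Then $p\in C_h$ for some $h>4m$, so no transient constant of $p$ occurs in $U_{3m}$. Hence $\theta(p)=p^2$, with the same label.

Similarly, $\theta(C_1)$ is the first conflict of block 1 and $\theta(C_{5m})$ is the last conflict of block 2, with their original labels. The new stretch therefore connects to the retained conflicts.

For $h\le i$, the conflict $\theta(C_h)$ is labelled as in block 1, so its sink is $\theta(\alpha_h)$. For $h>i$, the fact $\theta(\alpha_h)$ is labelled as in block 2. It has no edge to the image of a position in $C_h\setminus U_i$, because $\alpha_h^2$ is a sink. It has no edge to the image of a position in $U_i$, by our supposition. So it is again the sink. Ranks within each conflict are distinct, and breaking any other ties gives a shorter ring. This proves the claim.

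For each such $i$ we now have a walk $\alpha_{i+1}\to^*\alpha_h\Rightarrow p\to^*\alpha_i$. Concatenate these walks and remove repetitions. This gives a simple path $Q$ from $\alpha_{3m}$ to $\alpha_m$, with edges from $\to$ and $\Rightarrow$.

*Step 4: closing a short cycle.* Let $Z$ be a $\rhd$-path from $\alpha_m^1$ to $\alpha_{3m}^N$ that follows $J$, going within each conflict from the previous sink to the sink of that conflict. Let $\eta$ name the transient constants of $\alpha_m$ as in block 1, those of $\alpha_{3m}$ as in block $N$, and all other transient constants by fresh constants. The first group occurs only in conflicts $C_h$ with $h<2m$, and the second only in those with $h>2m$. Thus no position contains constants from both groups.

Suppose that $\eta(p)$ lies on $Z$. Then $p$ contains a transient constant. Otherwise it would occur in block 0, reach the start of $Z$ by a nonempty path, and create a cycle within $J$. Since $\eta(p)$ contains no fresh constant, exactly one of the following holds.

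- The position $p$ shares a transient constant with $\alpha_m$, and $\eta(p)=p^1$. We call $p$ *left*. Then $p^1$ appears on $Z$ no later than $\alpha_{2m}^1$, and $p\to^*\alpha_{2m}$.
- The position $p$ shares a transient constant with $\alpha_{3m}$, and $\eta(p)=p^N$. We call $p$ *right*. Then $p^N$ appears on $Z$ no earlier than $\alpha_{2m}^N$, and $\alpha_{2m}\to^*p$.

The path $Q$ starts at a right position and ends at a left one. It therefore has a subpath $Q'$ from a right position $\rho$ to a left position $\lambda$ such that $\eta$ maps no interior position into $Z$. Since $\lambda\to^*\alpha_{2m}\to^*\rho$ and $\to$ is acyclic, $Q'$ uses at least one $\Rightarrow$-edge. It uses at most $N-1$.

We can thus assign block numbers $c(p)$ along $Q'$ that start at $N$, end at 1, remain constant along $\to$-edges, and strictly decrease along $\Rightarrow$-edges. Label $\eta(p)$ as $p^{c(p)}$. Then $\eta(Q')$ is a $\rhd$-path from $\rho^N$ to $\lambda^1$. Its endpoints have their original labels, and its interior avoids $Z$. Take the labelled dataset consisting of just this path and the part of $Z$ from $\lambda^1$ to $\rho^N$. It has a cycle of length at most $k|J|+N\le2k|J|\le\ell$, contradicting (H1). ∎

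It remains to show that large conflicts have sinks. This needs two further ways of shortening cycles.

**Lemma 3.** *There is a computable function $g$ such that, if some $\rhd$-cycle uses at most $t$ distinct labels, then some $\rhd$-cycle has length at most $g(t)$.*

*Proof.* Take a shortest cycle $\gamma_0\rhd\dots\rhd\gamma_n=\gamma_0$ using only these labels. For $1\le i\le n$, the *state* of $i$ consists of $\gamma_i$ and the labelled facts of the cycle that are over $K(\gamma_0,\gamma_i)$, up to permutations fixing $K(\gamma_0)$ pointwise. Let $g(t)$ bound the number of states.

Suppose that $i<j$ have the same state. Choose a permutation $\pi$ that fixes $K(\gamma_0)$, sends $\gamma_j$ to $\gamma_i$, and sends the remaining constants of the cycle to fresh ones. Transport labels along $\pi$. Then
$$\gamma_0,\dots,\gamma_i,\pi(\gamma_{j+1}),\dots,\pi(\gamma_n)$$
is a shorter closed walk. Its labels are consistent, since a fact occurring in both parts is over $K(\gamma_0,\gamma_i)$ and the states agree. This contradicts minimality. ∎

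Call an edge $\beta\rhd\gamma$ *inner* if $\gamma$ is over $K(\beta)$. Call it *blind* if it holds whatever label $\gamma$ carries.

**Lemma 4.** *Every $\rhd$-cycle has more than $6k$ edges that are neither inner nor blind.*

*Proof.* Suppose that a simple cycle has at most $6k$ such edges. A run of inner edges starting at $\beta$ stays among the facts over $K(\beta)$, so its length is bounded. If there is no blind edge, the whole cycle has bounded length.

Otherwise, removing the blind edges leaves segments of bounded length. Call two segments *alike* if a renaming maps one, followed by the target of its outgoing blind edge, to the other, followed by its corresponding target. There are boundedly many classes. Choose one segment in each class and copy its labels to the others. Edges within segments survive by invariance under renaming, and edges between segments survive by blindness. The cycle now uses boundedly many labels, so Lemma 3 gives a cycle of bounded length.

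All these bounds depend only on $k$, $|K_0|$ and the signature. Taking $\ell$ at least as large contradicts (H1). ∎

**Lemma 5.** *Every conflict labelled without ties has a sink.*

*Proof.* Suppose that $C$ has none. For $\beta\in C$, let $S(\beta)$ be the set of facts of $C$ over $K(\beta)$. Call $\beta$ *weak* if the facts of $C\setminus S(\beta)$ can be relabelled, without ties, so that $\beta$ becomes a sink.

A fact that is not weak has an inner or blind edge within $C$. Otherwise, we could choose for each fact outside $S(\beta)$, independently, a label to which $\beta$ has no edge. By Lemma 4, following inner and blind edges from any fact of $C$ therefore leads to a weak fact.

A *step* from $\beta\in C$ to $\beta'\in C$ is a $\rhd$-walk from $\beta$ to $\beta'$ in some labelled dataset, subject to one requirement. Each of its facts that is over $K(\beta)$ or over $K(\beta')$ must belong to $C$ and carry its label from $C$. Every edge within $C$ is a step.

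We claim that any two distinct weak facts $\beta,\beta'$ are joined, in one direction or the other, by a step of length at most $k$.

- Suppose that $\beta$ has no edge into $S(\beta')$. Relabel $C$ to make $\beta$ a sink, then restore the original labels on $S(\beta')$, perturbing the other new ranks if necessary. The fact $\beta$ is still a sink. By (H2), a representative of $(C,\beta,\beta')$ contains a step from $\beta'$ to $\beta$.
- Suppose that $\beta\rhd\delta$ for some $\delta\in S(\beta')$. Relabel $C$ to make $\beta'$ a sink. A representative of $(C,\beta',\delta)$ contains a path from $\delta$ to $\beta'$. Each fact on this path either contains a fresh constant or lies in $S(\beta')$ with its original label. Prefixing $\beta$ gives a step from $\beta$ to $\beta'$.

Every finite tournament has a vertex that all others reach in at most two edges (Landau 1953). So some weak fact $\beta$ is reached from every other weak fact in at most two of these steps. As $\beta$ is not a sink, we can leave it by an edge of $C$, follow inner and blind edges to a weak fact, and return to $\beta$. We obtain a closed sequence of steps in which at most $2k+1$ edges are neither inner nor blind.

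Different steps may assign different labels to the same fact, so we separate them as follows. Traverse the sequence twice. Say that two consecutive steps *share* a constant if it occurs in the fact where they meet. Replace each constant $c\notin K_0$ by a separate new constant on each maximal run of steps sharing $c$, where a run may be a single step. Each step is renamed injectively, and consecutive steps still meet.

Suppose that a fact now occurs in two different steps. Each of its constants outside $K_0$ comes from a constant shared along one of the two arcs between these steps. Because the sequence was doubled, the longer arc passes through every meeting fact of the original sequence. A constant shared along that arc is thus also shared along the other. Hence, before renaming, the fact was over $K(\delta)$ for an endpoint $\delta$ of each of the two steps. It has its label from $C$ in both.

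We have a closed $\rhd$-walk in a single labelled dataset, with at most $4k+2\le6k$ edges that are neither inner nor blind. It contains a cycle contradicting Lemma 4. ∎

**Completing the proof.** Consider any instance and any conflict $C$ in it. By Lemma 5, $C$ has a sink, which is a loser. Suppose that it has two losers $\alpha,\beta$. By monotonicity, they remain losers when all other facts and all metadata facts are removed. They are then losers of a representative of $(C,\alpha,\beta)$. This gives an instance of size at most $k$ with two optimal repairs, a contradiction. So the sink is the only loser.

Finally, suppose that $\rightsquigarrow$ has a cycle. For each edge $\alpha\rightsquigarrow\beta$ on it, witnessed by a conflict $C$, take a labelled representative of $(C,\alpha,\beta)$, using disjoint sets of fresh constants. Its sink is $\beta$. A fact shared by two representatives contains no fresh constant, so it has its original label in both. Breaking ties produces a ring, contradicting Lemma 2. Lemma 1 now gives a unique optimal repair. ∎

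### A.3 Proofs for Section 3.3

**Proof of Theorem 2.** To compute $L$, it suffices to compute $k$. In case 1, conflicts have computably bounded size, and each conflict represents itself.

In case 2, the rules are pairwise, so kinds are determined by types. Let $\mathfrak B$ be the template. Consider a triple $(C,\alpha,\beta)$ and put $E=K(\alpha,\beta)$. By minimality of $C$, there are homomorphisms $h_\alpha$ and $h_\beta$ from $C\setminus\{\alpha\}$ and $C\setminus\{\beta\}$ to $\mathfrak B$. Extend both arbitrarily to all constants of $C$, and give each such constant $u\notin E$ the colour $(h_\alpha(u),h_\beta(u))$. Introduce $|\mathfrak B|+1$ new constants per colour. Let $\mathcal D'$ contain all facts obtained from a fact of $C$ by injectively replacing its constants outside $E$ with new constants of the same colours.

The two colour components, together with $h_\alpha$ and $h_\beta$ on $E$, show that $\mathcal D'\setminus\{\alpha\}$ and $\mathcal D'\setminus\{\beta\}$ are consistent. However, $\mathcal D'$ is inconsistent. A homomorphism from $\mathcal D'$ to $\mathfrak B$ would take a common value on two new constants of each colour. Since the facts have arity at most two, these values would define a homomorphism from $C$ to $\mathfrak B$.

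Any conflict in $\mathcal D'$ thus contains $\alpha$ and $\beta$, and is a representative. It uses at most $|K_0|+4+|\mathfrak B|^2(|\mathfrak B|+1)$ constants, which gives $k$.

To run the test, enumerate the triples $(\mathcal D,\mathcal F,<)$ of size at most $L$ up to renaming. For each triple, being well-behaved depends only on the truth values of the conditions of $\Sigma$ on pairs of facts. Compute the truth assignments that make the instance fail, and check whether any is satisfiable in the attribute logic. ∎

**Proof of Corollary 1.** If $\Sigma$ passes, every conflict has exactly one loser. With binary conflicts this makes $\succ$ equal to $\rightsquigarrow$, which is acyclic by Theorem 1. The converse is immediate.

Now let $\Sigma$ be pairwise and categorical. Instances with two facts show that every binary conflict is oriented in exactly one direction. A shortest $\succ$-cycle therefore has no further conflicts among its facts. In the instance consisting of these facts, Lemma 1 requires each fact to be kept exactly when its predecessor is deleted. There are then zero or two optimal repairs, a contradiction. So $\Sigma$ is also acyclic. ∎

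**Proof of Proposition 1.** Necessity follows from Corollary 1. For sufficiency, consider the set $e$ of columns on which two facts agree. It determines whether they conflict. For a conflicting pair, $e$ and the two labels determine the preference, which we write as $x>_ey$ for labels $x,y$.

Instances with two facts show that $>_e$ compares labels of distinct ranks in exactly one direction. Instances with three facts that pairwise agree exactly on $e$ show that it has no directed triangle.

Suppose that $x>_ey$ and $y>_{e'}x$. Construct four facts whose values in a column are $(0,0,0,0)$, $(0,0,1,1)$, $(0,1,1,0)$ or $(0,1,2,3)$, according as the column lies in $e\cap e'$, in $e\setminus e'$, in $e'\setminus e$, or in neither set. The facts are distinct, and consecutive ones agree exactly on $e,e',e,e'$. Labelling them $x,y,x,y$ and breaking ties gives a cycle. Hence all the relations $>_e$ coincide. They define the required linear order, and Lemma 1 gives uniqueness. ∎

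### A.4 Proofs for Section 4

**Proof of Theorem 3.** For distinct $\alpha,\beta\in\mathcal D$, write $\alpha\sqsupset\beta$ if some conflict $C'\ni\alpha,\beta$ of size at most $k$ can be labelled as follows.

- Its facts over $K(\alpha,\beta)$ belong to $\mathcal D$ and keep their labels.
- Its constants outside $K(\alpha,\beta)$ are fresh, and each fact containing one gets the label of some fact in $\mathcal D\setminus\{\beta\}$.
- The fact $\beta$ is a sink.

Since $\mathcal T$ and $\Sigma$ are fixed, there is a fixed finite list of candidates $C'$ up to renaming. For each pair of facts up to renaming, $\rhd$ is a fixed Boolean combination of attribute parts. Thus $\sqsupset$ can be computed in polynomial time. Representatives show that it contains $\rightsquigarrow$. It is acyclic, because a cycle would give a ring as at the end of the proof of Theorem 1.

Process $\mathcal D$ in a topological order of $\sqsupset$, keeping each fact if it is consistent with those already kept. A rejected fact is the last fact of a conflict whose other facts were kept. Since the order extends $\rightsquigarrow$, it is the loser of that conflict. By Lemma 1, the result is the optimal repair. It remains only to evaluate the query over it. ∎

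**Proof of Theorem 4.** Some instance is not well-behaved although $\succ$ is acyclic. By Lemma 1(2), it contains a conflict $C$ with two losers $\alpha,\beta$. Let $\vec c$ list the constants of $C$.

We reduce from the NP-complete problem 2+2-SAT (Schaerf 1993). Its clauses have the form $p_1\vee p_2\vee\neg p_3\vee\neg p_4$, where each $p_i$ is a variable or a truth constant. For each variable $p$, take a copy of $C$ on new constants $\vec c_p$, with the same attributes and relative order. For *true* take a copy of $C\setminus\{\alpha\}$, and for *false* take a copy of $C\setminus\{\beta\}$. For each clause add $\mathsf{Cl}(\vec c_{p_1},\dots,\vec c_{p_4})$, where $\mathsf{Cl}$ is a fresh predicate. The query is
$$\exists\vec u_1\dots\vec u_4\;\mathsf{Cl}(\vec u_1,\dots,\vec u_4)\wedge\alpha(\vec u_1)\wedge\alpha(\vec u_2)\wedge\beta(\vec u_3)\wedge\beta(\vec u_4),$$
where $\alpha(\vec u)$ is $\alpha$ with $\vec u$ substituted for $\vec c$, and likewise for $\beta$.

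By connectedness, the only conflicts are the complete copies of $C$. The optimal repairs delete one loser from each. Given such a repair, make a variable true iff its copy of $\alpha$ is deleted. Any falsified clause then provides a match of the query.

Conversely, given a satisfying assignment, delete $\alpha$ for the true variables and $\beta$ for the false ones. Every model of a conflict minus one fact falsifies that fact. So the query is false in a model of this repair that interprets $\mathsf{Cl}$ as listed. The query therefore holds under P-AR semantics iff the formula is unsatisfiable. ∎

### A.5 Proof of Theorem 5

We reduce from halting of a deterministic two-counter machine $M$, which we may assume runs for at least two steps. An attribute records a state, two counters and a clock. Let $\mathsf{next}(v,v')$ describe one machine step with the clock incremented. Let $\mathsf{loop}(v,v')$ hold if $\mathsf{next}(v,v')$ holds, or if $v$ is halting and $v'$ is the initial configuration. Because of the clock, $\mathsf{next}$ is acyclic, and $\mathsf{loop}$ has a cycle iff $M$ halts. Such a cycle has length at least three.

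(1) Let the first column of $R$ be a key, and prefer one fact to another when their attributes satisfy $\mathsf{loop}$. The facts $R(a,b_i)$ conflict pairwise. Hence the ruleset is acyclic iff $M$ does not halt.

(2) Use the constraint $A(u)\wedge A(v)\wedge G(w)\wedge u\ne v\to\bot$. Prefer $A$-facts to $G$-facts, and compare $A$-facts by $\mathsf{loop}$. The only loser of each conflict is its $G$-fact, so the ruleset is categorical. It is acyclic iff $M$ does not halt.

(3a) Use the constraint $A(u)\wedge E(u,v)\wedge A(v)\wedge u\ne v\to\bot$. Always prefer $A(u)$ to $E(u,v)$. Prefer $E(u,v)$ to $A(v)$ if the attributes of $A(u)$ and $A(v)$ satisfy $\mathsf{loop}$, and prefer $A(v)$ to $E(u,v)$ if they do not. Every conflict has exactly one loser. If $M$ does not halt, there are no cycles, so all instances are well-behaved.

If $M$ halts, take facts $A(a_i)$ and $E(a_i,a_{i+1})$ around the cycle of $\mathsf{loop}$. All $E$-facts must be kept, and $A(a_{i+1})$ must be kept exactly when $A(a_i)$ is deleted. There are zero or two optimal repairs.

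(3b) Use the constraint $R(u,v)\wedge R(v,w)\to\bot$. Call $R(a,b)$ *active* if the attributes of $a$ and $b$ satisfy $\mathsf{loop}$. Prefer active facts to inactive ones, compare inactive facts by $<$, and prefer an active $R(a,b)$ to an active $R(b,c)$. Each binary conflict is oriented in exactly one direction. If $M$ does not halt, all instances are well-behaved. If it halts, the active facts along the cycle of $\mathsf{loop}$ have zero or two optimal repairs.

(4) Use unary predicates $K,R,A,B$. Let the conflicts be all pairs of distinct $R$-facts, all pairs of an $R$-fact with a $K$-, $A$- or $B$-fact, and all pairs of an $A$-fact with a $B$-fact.

At level 1, prefer $K$-facts to $R$-facts and $A$-facts to $B$-facts. Provided that some $K$-fact exists, also prefer, at level 1:

- $B$-facts to $R$-facts whose attribute is the initial configuration;
- one $R$-fact to another according to $\mathsf{next}$;
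- $R$-facts with a halting attribute to $A$-facts.

At level 2, prefer $A$- and $B$-facts to $R$-facts, and compare $R$-facts by $<$.

We use three properties of the four strategies. They leave an acyclic relation unchanged, they retain level 1 if it is acyclic, and they drop every edge on a cycle of level-1 edges. These follow from the definitions and inclusions in Bienvenu et al. (2025, Section 3.3). In particular, for the last property, $\succ^g$ is contained in every maximal acyclic subrelation chosen level by level, and one such subrelation contains all other edges of the cycle.

Without a $K$-fact, the preferences are acyclic and orient every conflict, so the optimal repair is unique. If a $K$-fact exists and $M$ does not halt, level 1 is acyclic. By Lemma 1, the unique optimal repair then keeps all $K$- and $A$-facts, deletes all $R$-facts, and keeps the $B$-facts iff there is no $A$-fact.

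If $M$ halts, take $K(a)$, $A(a)$, $B(a)$ and one $R$-fact for each configuration of its run. The preference $A(a)\succ B(a)$ lies on a level-1 cycle and is dropped. Both $\{K(a),A(a)\}$ and $\{K(a),B(a)\}$ are then optimal repairs. ∎
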